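\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PFA}{\mathrm{P_{FA}}}
\newcommand{\PD}{\mathrm{P_{DET}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp detection limit for sinusoids in short-memory nonlinear noise
plus photon noise: application to exoplanet detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how weak a planetary signature (a fixed number of sinusoids with
unknown frequencies) can be and still be detected in $N\to\infty$ evenly spaced
samples. The noise is the sum of a white Gaussian photon noise of known variance
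$\sigma^2>0$ and of an independent stellar noise. The latter may be any
finite-variance stationary function of an i.i.d.\ sequence that satisfies a
short-memory condition. The critical amplitude at frequency $f$ is
$2\sqrt{\log N/(NJ(f))}$, where $J$ is the spectrum of the score of the noise.
Outside a vanishing fraction of frequencies and phases, no test detects a fixed
smaller multiple of this amplitude, and one explicit test detects every fixed
larger multiple. This test uses the periodogram of the residual of a denoiser,
trained on one exact simulation of growing length. Its false alarm rate is
asymptotically exact even if the simulation is wrong. The usual periodogram
reaches the limit at almost every frequency only for Gaussian noise. Finally,
the loss $1-\sigma^2J$, integrated over frequency and over $\log\sigma$, equals
the Kolmogorov--Sinai entropy of the stellar noise. If this entropy is finite,
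the limit approaches that of photon noise alone when $\sigma\to0$ after
$N\to\infty$.
\end{abstract}

\section{Introduction}

The motivation for this work is the search for low mass exoplanets in radial
velocity data. A planet adds a few weak sinusoids to the measurements, and with
the best spectrographs the fluctuations of the stellar surface are much larger
than the photon noise. Sulis, Mary and Bigot \cite{SMB16,SMB17} proposed to
calibrate the search with hydrodynamical (HD) simulations of these fluctuations.
Their tests use the periodogram
\begin{equation}\label{per}
P(\nu):=|\widehat X(\nu)|^2,\qquad
\widehat X(\nu):=\frac1{\sqrt N}\sum_{t=1}^N X_t\,\ee^{-2\pi\ii\nu t},
\end{equation}
divided by the average periodogram of $L$ simulated series. Their analysis
assumes Gaussian noise, and the simulations serve to estimate its power spectral
density (PSD) $S$. Convection is however a nonlinear process, and a simulation
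contains more than a PSD. This leaves two questions. What is the smallest signal
that any method can detect in such a noise? Can a test with a reliable false
alarm (FA) rate reach this limit?

In Statistics, the largest periodogram ordinate has been studied since Fisher
\cite{Fisher}. Its null distribution was obtained for linear processes by Davis
and Mikosch \cite{DM} and for nonlinear processes by Lin and Liu \cite{LL}. These
results calibrate the periodogram but do not say whether it is optimal. For
independent or autoregressive non-Gaussian noise, it is classical that weak
signals are better detected after applying the score function
\cite{Kassam,KS}.

In Signal processing and Astronomy, recent methods learn the score from noise
samples \cite{Legin,Zsch,DSM}, often through its link with denoising
\cite{Vincent}. The closest to ours is that of Zschetzsche et al.\ \cite{Zsch}.
They train a nonlinear transformation to maximize a linear Fisher information
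and follow it with a Rao test, with applications to periodic signals in
stationary noise. The idea that a chaotic noise can be predicted and removed
before detection goes back at least to Haykin and Li \cite{HL}. The optimality
theory behind score detectors is local. A search over about $N$ frequencies
depends instead on events of probability $1/N$. To our knowledge, its limit has
not been determined for a general nonlinear noise, whose likelihood has no
usable form.

We determine this limit for evenly sampled data, when a short-memory stellar
noise (condition (A) below) is observed in white Gaussian noise of known variance
$\sigma^2>0$. It is governed by one function $J$, which we call the information
spectrum. For all but a vanishing fraction of frequencies and phases, the
critical amplitude is
\begin{equation}\label{limit}
\alpha_*(f)=2\sqrt{\frac{\log N}{N J(f)}}.
\end{equation}
Our main result, Theorem~\ref{main}, has two parts. No test detects a fixed
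smaller multiple of $\alpha_*$, even if it knows the law of the noise. Every
fixed larger multiple is detected by a test that uses one exact simulation, whose
length may grow arbitrarily slowly with $N$. The periodogram corresponds to
replacing $J$ by $1/S$ in \eqref{limit}, and this can increase the amplitude by
an arbitrarily large factor.

After describing the model (Sec.~\ref{s2}), we study $J$ for any stationary
ergodic stellar noise of finite variance and relate it to entropy
(Sec.~\ref{s3}). We then define the test (Sec.~\ref{s4}) and derive its FA rate
(Sec.~\ref{s5}). Its detection rate and the matching bound for all tests are
proved in Sec.~\ref{s6}. The examples of Sec.~\ref{s7} illustrate the gain and
show that the exponent in (A) cannot be lowered.

\section{Statistical model}\label{s2}

We observe $X_1,\dots,X_N$ and test
\begin{equation}\label{model}
\mathcal H_0: X_t=Y_t,\qquad
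\mathcal H_1: X_t=s_t+Y_t,\qquad
s_t=\sum_{i=1}^{N_s}\alpha_i\sin(2\pi f_it+\phi_i),
\end{equation}
where $N_s$ is fixed and
\[
Y_t=Z_t+\sigma W_t,\qquad t\in\mathbb Z.
\]
The stellar noise $Z$ is strictly stationary and ergodic, with mean zero and
finite variance. The photon noise $W$ is i.i.d.\ $\mathcal N(0,1)$ and
independent of $Z$, and $\sigma>0$ is known. The law of $Y$ does not depend on
$N$. In Secs.~\ref{s4}--\ref{s6} we also assume short memory:
\begin{itemize}
\item[(A)] $Z_t=G((\eps_{t+j})_{j\in\mathbb Z})$ for a measurable function $G$
and an i.i.d.\ sequence $\eps$ in a Polish space, independent of $W$. With
$Z^{(m)}_t:=\E[Z_t\mid\eps_{t-m},\dots,\eps_{t+m}]$,
\[
\delta(m)^2:=\E\big(Z_0-Z_0^{(m)}\big)^2=O(m^{-\kappa})
\quad\text{for some }\kappa>1.
\]
\end{itemize}
We may and do take $\kappa\le2$. Condition (A) covers stable ARMA noises with any
finite-variance innovations, their Lipschitz transforms, and some deterministic
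chaotic systems. It does not require $Z$ to have a density or to be Markovian.

Let $\theta=(f_i,\phi_i)_{i\le N_s}$, and let $\mu$ be the uniform probability on
$((0,\frac12)\times[0,2\pi))^{N_s}$. A test rejects with probability $\PFA$ under
$\mathcal H_0$ and $\PD(\theta)$ under $\mathcal H_1$. We set $s_t=0$ outside
$[1,N]$. For $N_s=1$ and any real sequence $v$, orthogonality gives
\begin{equation}\label{parseval}
\int\ip sv^2\dd\mu=\frac{\alpha^2}2\sum_{t=1}^Nv_t^2 .
\end{equation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm of a
random variable and $\|\cdot\|_{L^2}$ for the norm of $L^2(0,1)$. PSDs are
$1$-periodic and integrate to the variance.

\section{Information spectrum: asymptotics}\label{s3}

Condition (A) is not used in this section.

\subsection{Score and filters}

The score of the noise is the scaled residual of the best denoiser:
\begin{equation}\label{score}
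\psi_t:=\frac{Y_t-\E[Z_t\mid Y]}{\sigma^2}=\frac{\E[W_t\mid Y]}{\sigma},
\end{equation}
where the conditioning is on the whole sequence $Y$. The process $\psi$ is
stationary and centered. By Jensen's inequality,
$\|\ip v\psi\|\le|v|/\sigma$ for every finitely supported $v$. Hence $\psi$ has a
PSD $J=J_\sigma$, with $0\le J\le\sigma^{-2}$. This is the \emph{information
spectrum}. For photon noise alone, $J=\sigma^{-2}$.

A \emph{filter} is a $C^2$ function $h(y_{-k},\dots,y_k)$ that is bounded
together with its partial derivatives of orders one and two. Its \emph{size} is
the largest of $k$ and of these sup norms. We write
$h_t(y)=h(y_{t-k},\dots,y_{t+k})$ and define
\[
e(h):=\|h_0(Y)-\psi_0\|,\qquad a_j:=\E\,(\partial_jh)_0(Y),\qquad
A_h(\nu):=\sum_ja_j\ee^{2\pi\ii j\nu}.
\]
Fix a list $g^{(1)}=0,g^{(2)},\dots$ of the real trigonometric polynomials in
finitely many $y_j$ with rational frequencies and coefficients. These filters
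are dense in $L^2$ for any law of $Y$, so $\inf_ie(g^{(i)})=0$.

Gaussian integration by parts gives
$a_j=\sigma^{-1}\E[W_jh_0(Y)]=\E[\psi_jh_0(Y)]$ for all $j$. Thus $A_h$ is the
cross-spectrum of $\psi$ and $h(Y)$, and the Fourier coefficients of $A_h-J$ are
$\sigma^{-1}\E[W_j(h_0(Y)-\psi_0)]$. Bessel's inequality yields
\begin{equation}\label{bessel}
\|A_h-J\|_{L^2}\le e(h)/\sigma .
\end{equation}
If $h(Y)$ has a PSD $S_h$, the Cauchy--Schwarz inequality for cross-spectra gives
\begin{equation}\label{CR}
|A_h|^2\le JS_h\ \text{ a.e.},\qquad \|\sqrt{S_h}-\sqrt J\|_{L^2}\le e(h).
\end{equation}

\subsection{Likelihood ratio at a known frequency}

When the signal is known, every ergodic noise of Sec.~\ref{s2} behaves at most
frequencies like a Gaussian noise with PSD $1/J$. As in the central limit theorem
of Peligrad and Wu \cite{PW}, averaging over the frequency replaces mixing
conditions. Let $\Phi$ be the standard normal distribution function.

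\begin{theorem}\label{lan}
Let $N_s=1$ and let $N\alpha^2/2=\lambda$ be fixed. The likelihood ratio
$\Lambda_N(s)$ of model \eqref{model} satisfies, under $\mathcal H_0$,
\begin{equation}\label{exp}
\int\E\Big|\log\Lambda_N(s)-\ip s\psi+\frac\lambda2J(f)\Big|\dd\mu\to0 .
\end{equation}
The power of the best test of level $p$ against a known $\theta$ converges in
$\mu$-measure to $\Phi\big(\sqrt{\lambda J(f)}+\Phi^{-1}(p)\big)$.
\end{theorem}

\begin{proof}
By scaling, take $\sigma=1$. Let $q_N$ be the density of $(Y_1,\dots,Y_N)$ and
$\psi^N=-\nabla\log q_N$. Differentiating the Gaussian convolution gives
$\psi^N_t(Y)=\E[W_t\mid Y_1,\dots,Y_N]$. By stationarity and martingale
convergence, $N^{-1}\sum_{t=1}^N\|\psi_t^N(Y)-\psi_t\|^2\to0$. Moreover
\[
\log\Lambda_N(s)=\int_0^1\ip s{\psi^N(Y-us)}\dd u .
\]
Fix a filter $h$. The law of $Y-us$ has a density with respect to that of $Y$,
and the second moment of this density is at most $\ee^{|s|^2}\le\ee^{2\lambda}$.
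The Cauchy--Schwarz inequality and \eqref{parseval} give, uniformly in
$u\in[0,1]$,
\[
\int\E\,|\ip s{(\psi^N-h)(Y-us)}|\dd\mu\le\ee^{\lambda}\sqrt\lambda\,e(h)+o(1).
\]
By Taylor's formula,
\[
\ip s{h(Y-us)}=\ip s{h(Y)}
-u\sum_{|j|\le k}\sum_ts_ts_{t+j}(\partial_jh)_t(Y)+O(N^{-1/2}).
\]
Apart from $O(1)$ edge terms,
$s_ts_{t+j}=\frac\lambda N[\cos(2\pi fj)-\cos(4\pi ft+2\pi fj+2\phi)]$. The
second cosines are orthogonal in $L^2(\mu)$ for different $t$, so they
contribute $O(N^{-1/2})$ in that space. By the ergodic theorem, the double sum
therefore tends in mean to $\lambda\operatorname{Re}A_h(f)$. We now replace
$\operatorname{Re}A_h$ by $J$ using \eqref{bessel}, and $\ip s{h(Y)}$ by
$\ip s\psi$ using \eqref{parseval}. The upper limit in \eqref{exp} is then at
most $C_\lambda e(h)$, which is arbitrarily small.

Apply \eqref{exp} to $us$ for every rational $u$. Any subsequence has a further
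subsequence along which all these expansions hold for $\mu$-a.e.\ $\theta$. Both
$\Lambda_N(us)$ and $\ee^{u\ip s\psi}$ are bounded in $L^2$ by Jensen's
inequality, and $\E\Lambda_N(us)=1$. Hence
$\E\,\ee^{u\ip s\psi}\to\ee^{u^2\lambda J(f)/2}$, and $\log\Lambda_N(s)$
converges in law to $\mathcal N(-\lambda J(f)/2,\lambda J(f))$. The
Neyman--Pearson lemma gives the stated power.
\end{proof}

\subsection{Comparison with the PSD and with entropy}

Let $H(Z)\in[0,\infty]$ be the Kolmogorov--Sinai entropy of the process $Z$, in
nats per sample. It is finite whenever $Z$ is an observable of a Lipschitz map of
a compact subset of $\mathbb R^d$ \cite[Theorems 3.2.9 and 4.5.3]{KH}.

\begin{theorem}\label{ent}
(a) If $Y$ has a bounded PSD $S$, then $J\ge1/S$ a.e. Equality holds a.e.\ if and
only if $Z$ is Gaussian.

(b) For every stationary ergodic $Z$ of finite variance,
\begin{equation}\label{sumrule}
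\int_0^\infty\!\!\int_0^1\big(1-\sigma^2J_\sigma(\nu)\big)\dd\nu\,
\frac{\mathrm d\sigma}\sigma=H(Z).
\end{equation}
If $H(Z)<\infty$, then $\sigma^2J_\sigma\to1$ in $L^1(0,1)$ as $\sigma\to0$.
\end{theorem}

\begin{proof}
(a) Since $\E[\psi_jY_0]=\sigma^{-1}\E[W_jY_0]=\mathbf 1_{j=0}$, the
cross-spectrum of $\psi$ and $Y$ is $1$. Let $r\in\ell^2$ be the autocovariance
of $Y$. The process $Y_t-\sum_jr(j)\psi_{t+j}$ has PSD $S(SJ-1)$, which proves
the inequality. In case of equality this process vanishes. Integration by parts
then gives, for finitely supported $v$,
\[
\E\big[Y_t\ee^{\ii\ip vY}\big]=\ii\sum_jr(j)v_{t+j}\,\E\,\ee^{\ii\ip vY}.
\]
This differential equation forces the characteristic function of $Y$, and hence
that of $Z$, to be Gaussian. Conversely, if $Z$ is Gaussian, then $\psi$ is $Y$
filtered with transfer function $1/S$, and $J=1/S$.

(b) Let $\mathcal E(\sigma)=\|Z_0-\E[Z_0\mid Y]\|^2$. By \eqref{score},
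$\mathcal E(\sigma)/\sigma^2=\int_0^1(1-\sigma^2J_\sigma)\dd\nu$. Write $Z_1^n$
for $(Z_1,\dots,Z_n)$, and $\mathcal E_n(\sigma)$ for
$\E|Z_1^n-\E[Z_1^n\mid Y_1^n]|^2$. The formula of Guo, Shamai and Verd\'u
\cite{GSV} for a square-integrable vector reads
$I(Z_1^n;Y_1^n)=\int_\sigma^\infty\mathcal E_n(\tau)\tau^{-3}\dd\tau$. By
martingale convergence $\mathcal E_n/n\to\mathcal E$, and
$\mathcal E_n/n\le\E Z_0^2$. Therefore
\[
R(\sigma):=\lim_n\frac1nI(Z_1^n;Y_1^n)
=\int_\sigma^\infty\mathcal E(\tau)\tau^{-3}\dd\tau ,
\]
and we must show that $R(0+)=H(Z)$. The analogous identity for one discrete
variable is in \cite{GSV}.

Let $Q_t=q(Z_t)$, where $q$ is a step function with finitely many jumps, none at
an atom of $Z_0$. Let $H(Q)$ be the entropy rate of $Q$. The chain rule and the
capacity bound for the Gaussian channel give
\[
H(Q)-H(Q_0\mid Y_0)\le R(\sigma)\le H(Q)+\frac{\|Z_0-Q_0\|^2}{2\sigma^2}.
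\]
By Fano's inequality, $H(Q_0\mid Y_0)\to0$ as $\sigma\to0$. Refine the quantizer
so that $Q_0\to Z_0$ in $L^2$. Then $H(Q)$ increases to $H(Z)$, so that
$R(\sigma)\le H(Z)\le R(0+)$. This proves \eqref{sumrule}. Finally, $\mathcal E$
is nondecreasing, so
$\frac38\mathcal E(\sigma)/\sigma^2\le R(\sigma)-R(2\sigma)$. The right side
tends to $0$ if $H(Z)<\infty$.
\end{proof}

\section{Statistical tests}\label{s4}

From now on the frequencies are unknown and (A) holds. The amplitudes are taken
at the scale
\begin{equation}\label{scale}
\alpha_i^2=4\rho_i\,\frac{\log N}N,\qquad \rho_i>0\text{ fixed}.
\end{equation}

\subsection{Classical tests}

With infinitely many simulations, the test of the maximum in \cite{SMB16}
compares $\max_\nu P(\nu)/S(\nu)$ with a threshold equivalent to $\log N$. Under
(A) the PSD $S$ is continuous (Lemma~\ref{mem} below), and for distinct
frequencies $P(f_i)/\log N\to\rho_i$ in probability. The boundary of this test
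is thus at best $\rho_i=S(f_i)$. By Theorem~\ref{ent}(a), it coincides a.e.\ with
the boundary $\rho_i=1/J(f_i)$ of \eqref{limit} only for Gaussian noise.

\subsection{Test based on the denoiser's residual}

Let $Z'_1,\dots,Z'_M$ be a simulated series, independent of the data. Add
artificial photon noise to form $Y'=Z'+\sigma W'$. Put
$n=\lfloor\log\min(M,N)\rfloor$. Among the filters $g^{(1)},\dots,g^{(n)}$ that
have size at most $n$, choose one, $h$, that minimizes the denoising error
\begin{equation}\label{train}
\sum_{n<t\le M-n}\big(Z'_t-Y'_t+\sigma^2h_t(Y')\big)^2 .
\end{equation}
Pad $X$ with zeros and compute the residual series
\[
U_t:=h_t(X)+\xi_t/\log N,\qquad t=1,\dots,N.
\]
The $\xi_t$ are independent random signs, which keep the PSD of $U$ away from
zero. Subtract the sample mean $\overline U$, and let $P_U$ be the periodogram of
$U-\overline U$. Let $\overline P_U$ be the average of the periodograms of its
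$K=\lfloor N/b\rfloor$ consecutive segments of length $b=\lceil N^{1/5}\rceil$.
The test is
\begin{equation}\label{test}
T_h:=\max_{\nu\in\Omega}\frac{P_U(\nu)}{\overline P_U(\nu)}
\ \mathop{\gtrless}_{\mathcal H_0}^{\mathcal H_1}\ \gamma_N(p),\qquad
\Omega:=\frac{\mathbb Z}{N\lceil\log N\rceil}\cap
\big[N^{-1/2},\tfrac12-N^{-1/2}\big].
\end{equation}
The threshold $\gamma_N(p)$ is the upper $p$-quantile of
$\max_\Omega|\widehat W|^2$, which depends only on $N$ and $p$. On $\Omega$, the
real and imaginary parts of $\widehat W(\nu)$ have covariance matrix
$\frac12\mathrm{Id}+O(N^{-1/2})$. A union bound gives
\begin{equation}\label{thr}
\gamma_N(p)\le(1+o(1))\log(|\Omega|/p)=(1+o(1))\log N .
\end{equation}

\section{Statistics under $\mathcal H_0$ and false alarm rate}\label{s5}

The simulation selects the filter but takes no part in the standardization. A
biased simulation can therefore reduce the power, but it does not affect the
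asymptotic FA rate.

\begin{theorem}\label{fa}
Assume (A). There is $c>0$ such that, for all large $N$,
\[
|\Pr(T_h>\gamma_N(p)\mid\mathcal H_0)-p|\le N^{-c}
\]
for every $p\in(0,1)$ and every filter of size at most $\log N$. In particular,
test \eqref{test} has $\PFA\to p$ whatever the law of the simulated series.
\end{theorem}

The proof uses approximation by finitely dependent sequences, as in \cite{LL}.
Let $\zeta_t=(\eps_t,W_t,\xi_t)$. For a stationary function $V$ of $\zeta$, put
$V_t^{(m)}=\E[V_t\mid\zeta_{t-m},\dots,\zeta_{t+m}]$. We say that $V$ is
\emph{of class} $\ell$ if it is centered, $\|V_0\|\le\ell$, and
$\|V_0-V_0^{(m)}\|\le\ell m^{-\kappa/2}$ for all $m\ge1$. Put
$\beta=(\kappa-1)/2>0$.

\begin{lemma}\label{mem}
(i) If each $R_t$ is centered and depends only on
$\zeta_{t-m},\dots,\zeta_{t+m}$, with $m\ge1$, then
\[
\|\ip wR\|^2\le5m\sum_t|w_t|^2\|R_t\|^2,\qquad
\E\max_\Omega|\widehat R|\le
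C\Big(\frac{m\log N}N\sum_{t=1}^N\|R_t\|^2\Big)^{1/2}.
\]
(ii) If $V$ is of class $\ell$, then
\[
\|\ip wV\|\le C\ell|w|,\qquad
\|\ip w{V-V^{(m)}}\|\le C\ell m^{-\beta}|w|,\qquad
\E\max_\Omega|\widehat V-\widehat{V^{(m)}}|\le C\ell m^{-\beta}\sqrt{\log N}.
\]
Moreover $V$ has a continuous PSD, which is uniformly within $C\ell^2m^{-\beta}$
of the PSD of $V^{(m)}$. Here $C$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
The first bound in (i) holds because each $R_t$ is correlated with at most
$4m+1$ terms. For the second, cut $[1,N]$ into runs of length $2m$. The odd runs
are independent, and so are the even runs. Symmetrize each of the two sums and
apply the sub-Gaussian maximal inequality given $R$. The bound follows because,
at every $\nu$, the squared moduli of the contributions of the runs sum to at
most $2mN^{-1}\sum_tR_t^2$.

For (ii), apply (i) to $V^{(1)}$ and to the differences
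$V^{(2^{j+1}m)}-V^{(2^jm)}$, whose terms have norm at most
$\ell(2^jm)^{-\kappa/2}$, and sum over $j\ge0$. The PSDs of $V$ and $V-V^{(m)}$
are then bounded by $C\ell^2$ and $C\ell^2m^{-2\beta}$. The last claim follows,
since the PSD of $V^{(m)}$ is a trigonometric polynomial.
\end{proof}

We also use three results of Chernozhukov, Chetverikov and Kato. Let $\Gamma$ be
a centered Gaussian vector in $\mathbb R^d$ with variances in $[\frac14,1]$.
Distances below are Kolmogorov distances between the laws of the largest
coordinates.
\begin{itemize}
\item[(G1)] Consider a sum of $K\ge4$ independent centered vectors with
coordinates bounded by $\tau$. If it has the covariance of $\Gamma$, it is within
$C(\tau^2\log^7(dK))^{1/6}$ of $\Gamma$ \cite[Proposition 2.1]{CCK17}.
\item[(G2)] A centered Gaussian vector whose covariances differ from those of
$\Gamma$ by at most $\Delta$ is within
$C\Delta^{1/3}(1\vee\log(d/\Delta))^{2/3}$ of $\Gamma$ \cite[Theorem 2]{CCK15}.
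\item[(G3)] $\Pr(|\max_j\Gamma_j-x|\le\eta)\le C\eta\sqrt{1\vee\log(d/\eta)}$ for
all $x$ and $\eta>0$ \cite[Corollary 1]{CCK15}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{fa}]
The letter $\ell$ now denotes a power of $\log N$ and $c$ a positive constant.
Both may change from line to line. A quantity is \emph{negligible} if, for large
$N$, it exceeds $N^{-c}$ with probability at most $N^{-c}$. All bounds are
uniform over filters of size at most $\log N$. Put
\[
V_t=h_t(Y)-\E h_0(Y)+\xi_t/\log N .
\]
For $m\ge2k$, the variable $h_0(Z^{(m-k)}+\sigma W)$ depends only on
$\zeta_{-m},\dots,\zeta_m$ and is within $\ell\,\delta(m-k)$ of $h_0(Y)$ in
$L^2$. Since $|V_t|\le\ell$, the process $V$ is of class $\ell$. The same holds
for $(\partial_jh)_t(Y)-a_j$. The PSD of $V$ is $S_V=S_h+\log^{-2}N$.

Fix $m=\lceil N^{1/20}\rceil$. Let $S_m$ and $r_m$ be the PSD and autocovariance
of $V^{(m)}$. Then
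\begin{equation}\label{Sm}
\sup|S_V-S_m|\le\ell m^{-\beta},\qquad\sum_j|j\,r_m(j)|\le\ell m^2 .
\end{equation}

\emph{Step 1: the denominator.} Let $\overline P_V$ be the average of the segment
periodograms of $V$. By Lemma~\ref{mem} and \eqref{Sm}, $\E\overline P_V$ is
uniformly within $\ell(m^{-\beta}+m^2/b)$ of $S_V$. The function $\overline P_V$
is a trigonometric polynomial with fewer than $2b$ coefficients. Each has the
form $(Kb)^{-1}\sum_{t\le N}w_tV_tV_{t+j}$, with $w_t\in\{0,1\}$ and $0\le j<b$.
After centering, $V_tV_{t+j}$ is of class $\ell b$. Indeed, at radii $m'\ge2b$ we
approximate each factor at radius $m'-b$, and at smaller radii we use boundedness
and $\kappa\le2$. Hence
$\E\sup|\overline P_V-\E\overline P_V|\le\ell b^2/\sqrt N$.

Write $U_t-\overline U=V_t+D_t-c_N$, where $D_t=h_t(X)-h_t(Y)$ and $c_N$ is the
sample mean of $V+D$. Under $\mathcal H_0$, and also under $\mathcal H_1$ with
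\eqref{scale}, we have $|D_t|\le\ell/\sqrt N$ except at $2k$ edge points, where
$|D_t|\le\ell$. Thus $\sum_{t\le N}D_t^2\le\ell$ and $\|c_N\|\le\ell/\sqrt N$.
The map $x\mapsto\overline P_x(\nu)^{1/2}$ is a seminorm bounded by
$|x|/\sqrt K$. Consequently, under both hypotheses,
\begin{equation}\label{denom}
\sup_\nu|\overline P_U(\nu)/S_V(\nu)-1|\ \text{ is negligible.}
\end{equation}

\emph{Step 2: the numerator.} On $\Omega$, the transform of the constant $c_N$
has modulus at most $|c_N|$. Under $\mathcal H_0$, $D$ vanishes away from the
edges. We may therefore replace $U-\overline U$ by $V$, and then by $V^{(m)}$,
with a negligible error in the transform, uniformly on $\Omega$.

Now delete the last $2m$ terms of each segment, and the incomplete final segment.
By Lemma~\ref{mem}(i), the deleted part has a transform of size at most
$\ell m/\sqrt b$, both in $L^2$ at each $\nu$ and in expected maximum. Call the
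remaining sequence $V'$. The vector
\begin{equation}\label{vec}
\Big(\operatorname{Re}\big(\ee^{2\pi\ii j/N}\widehat{V'}(\nu)\big)\big/
\sqrt{S_V(\nu)}\Big)_{\nu\in\Omega,\ 1\le j\le N}
\end{equation}
is a sum of $K$ independent centered vectors with coordinates bounded by
$\ell b/\sqrt N$. Its largest coordinate is
$\max_\Omega|\widehat{V'}|/\sqrt{S_V}$ up to a factor $1+O(N^{-2})$.

\emph{Step 3: comparison with white noise.} For all real $\nu,\nu'$, summation
over lags and \eqref{Sm} give
\begin{equation}\label{cov}
\E\Big[\widehat{V^{(m)}}(\nu)\overline{\widehat{V^{(m)}}(\nu')}\Big]
=S_m(\nu)\,\E\Big[\widehat W(\nu)\overline{\widehat W(\nu')}\Big]+O(\ell m^2/N).
\end{equation}
The same holds with $S_m(\nu')$ in place of $S_m(\nu)$, and hence with their
geometric mean. Use this for $\nu'$ and for $-\nu'$. The covariances of
\eqref{vec} are then within $N^{-c}$ of those of the Gaussian vector
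$(\operatorname{Re}(\ee^{2\pi\ii j/N}\widehat W(\nu)))_{\nu,j}$. By (G1) and
(G2), the two maxima are within Kolmogorov distance $N^{-c}$. In particular they
are at most $\ell$ with probability $1-N^{-c}$, so the relative errors above are
also negligible as absolute errors. By (G3), negligible errors change the
distribution function by at most $N^{-c}$. Thus $\sqrt{T_h}$ and
$\max_\Omega|\widehat W|$ are within Kolmogorov distance $N^{-c}$. The last claim
follows by conditioning on the training data.
\end{proof}

\section{Statistics under $\mathcal H_1$ and detection rate}\label{s6}

We can now state the main result. Define
\[
\Theta_+=\{\theta:\max_i\rho_iJ(f_i)>1\},\qquad
\Theta_-=\{\theta:\max_i\rho_iJ(f_i)<1\}.
\]

\begin{theorem}\label{main}
Assume (A) and \eqref{scale}, and let $N\to\infty$.

(a) Suppose that the simulated series has the law of $(Z_1,\dots,Z_M)$, with
$M\to\infty$ at any rate. For each fixed $p\in(0,1)$, test \eqref{test} has
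$\PFA\to p$ and
\[
\int_{\Theta_+}(1-\PD(\theta))\dd\mu\to0 .
\]

(b) Uniformly over all tests, including those that know the law of the noise or
use any number of independent simulations,
\[
\int_{\Theta_-}|\PD(\theta)-\PFA|\dd\mu\to0 .
\]
\end{theorem}

An average over frequencies is unavoidable in (b), since a test may look at a
single frequency.

\subsection{The proposed test: proof of (a)}

Fix $\theta$ with distinct frequencies and an index $i$. Let $\nu\in\Omega$ be
closest to $f_i$, so that $|\nu-f_i|\le1/(N\log N)$ for large $N$. With the
notation of Sec.~\ref{s5}, Taylor's formula gives, away from the edges,
\[
D_t=\sum_ja_js_{t+j}+\sum_j\big((\partial_jh)_t(Y)-a_j\big)s_{t+j}+O(\ell/N).
\]
By Lemma~\ref{mem}, the last two terms contribute at most $\ell/\sqrt N$ in $L^2$
to $\widehat D(\nu)$. So do the edges. The first term is the signal with each
amplitude multiplied by the value of $|A_h|$ at its frequency, and with shifted
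phases. Up to a negligible error, therefore,
$|\widehat D(\nu)|=(1+o(1))\sqrt{\rho_i\log N}\,|A_h(f_i)|$.

By \eqref{Sm}, \eqref{cov} and Lemma~\ref{mem}, both $S_V(\nu)$ and
$\E|\widehat V(\nu)|^2$ equal $(1+o(1))S_V(f_i)$. With \eqref{denom} we obtain
\begin{equation}\label{power}
\sqrt{\frac{T_h}{\log N}}\ge(1-o_P(1))\sqrt{\rho_iJ_{h,N}(f_i)}-o_P(1),\qquad
J_{h,N}:=\frac{|A_h|^2}{S_h+\log^{-2}N}.
\end{equation}
Fix $\eta>0$. By \eqref{thr}, the detection probability tends to $1$, uniformly
over the filters of size at most $\log N$ with $\rho_iJ_{h,N}(f_i)\ge1+\eta$.

It remains to study the training. Minimizing \eqref{train} amounts to minimizing
the time average of $h_t(Y')^2-2h_t(Y')W'_t/\sigma$, whose expectation is
$e(h)^2-\|\psi_0\|^2$. As in Sec.~\ref{s5}, and because $W'$ is independent of
$Z'$, the centered summands are of class $(\log M)^C$. By Lemma~\ref{mem}, each
average has standard deviation $O((\log M)^C/\sqrt M)$. There are at most
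$\log M$ candidates, and each $g^{(j)}$ is eventually one of them. Hence the
selected filter satisfies $e(h)\to0$ in probability.

By \eqref{bessel} and \eqref{CR}, $J_{h,N}\to J$ on $\{J>0\}$, in measure with
respect to the frequency and the training data jointly. We condition on the
training data, apply \eqref{power} and dominated convergence, and let
$\eta\to0$. This proves (a). \qed

\medskip
\noindent\textbf{Remark.} The same boundary can be reached with no simulation and
without knowing $\sigma$, if a conservative level is accepted. Run \eqref{test} at
level $p/\log N$ for each $g^{(j)}$ of size at most $\log N$ with $j\le\log N$,
and reject if one of these tests rejects. Theorem~\ref{fa} gives
$\limsup\PFA\le p$, and the threshold is still at most $(1+o(1))\log N$. By
\eqref{power}, $\PD(\theta)\to1$ for every $\theta$ with distinct frequencies and
$\max_i\rho_iJ_*(f_i)>1$, where
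$J_*=\sup_{j,\,\eta>0}|A_{g^{(j)}}|^2/(S_{g^{(j)}}+\eta)$. By \eqref{bessel} and
\eqref{CR}, $J_*=J$ a.e.

\subsection{Arbitrary tests: proof of (b)}

By scaling we take $\sigma=1$. We shall reveal some of the hidden variables
$\eps_t$ to the test, so that the likelihood factorizes over blocks. The
difficulty is to show that this does not increase the information spectrum. The
next lemma shows that hidden variables far away say nothing about $W_0$ once $Y$
is known. Results of this kind for hidden Markov and absolutely regular signals
are due to van Handel and Tong \cite{vH,TvH}. Our argument is related to the
uniqueness proofs for one-dimensional Gibbs measures with bounded boundary
interaction \cite{BLP}.

\begin{lemma}\label{zero}
Let $\psi^{[n]}=\E[W_0\mid Y,(\eps_u)_{|u|>n}]$. Under (A),
$\|\psi^{[n]}-\psi_0\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We work on the canonical space of $(\eps,Y)$, with law $\mathsf P$. Note that
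$W_0=Y_0-Z_0$ is defined on this space. By reverse martingale convergence, it
suffices to prove $\mathsf P(A\mid Y)\in\{0,1\}$ for every event $A$ that belongs
to $\sigma(Y,(\eps_u)_{|u|>n})$ for all $n$.

Let $I=[-n,n]$. Define $\widetilde Z_t=\E[Z_t\mid\eps_I]$ for $t\in I$, and
$\widetilde Z_t=\E[Z_t\mid\eps_{I^c}]$ for $t\notin I$. Let $\mathsf Q_n$ be the
law of $(\eps,\widetilde Z+W)$. Under $\mathsf Q_n$, the coordinates in $I$ are
independent of those in $I^c$. We have
$\sum_t\|Z_t-\widetilde Z_t\|^2\le4\sum_{m\ge0}\delta(m)^2=:2C_0<\infty$. The
Cameron--Martin formula, applied given $\eps$, bounds the Kullback--Leibler
divergences:
\[
D(\mathsf P\|\mathsf Q_n)\le C_0,\qquad D(\mathsf Q_n\|\mathsf P)\le C_0 .
\]
Let $\mathsf P^{(2)}$ be the law of $(\eps,\eps',Y)$, where $\eps$ and $\eps'$ are
conditionally independent copies given $Y$ under $\mathsf P$. Define
$\mathsf Q_n^{(2)}$ in the same way. The chain rule gives
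$D(\mathsf P^{(2)}\|\mathsf Q_n^{(2)})\le2C_0$.

Let $\eps''$ agree with $\eps'$ on $I$ and with $\eps$ on $I^c$. Under
$\mathsf Q_n^{(2)}$ the pair $(\eps'',Y)$ has law $\mathsf Q_n$, by the
independence just noted. Its law $\mathsf R_n$ under $\mathsf P^{(2)}$ therefore
satisfies $D(\mathsf R_n\|\mathsf Q_n)\le2C_0$. Now use twice the entropy
inequality
\[
\mathsf R(B)\le\frac{D(\mathsf R\|\mathsf Q)+\log2}{\log(1/\mathsf Q(B))},
\]
for the pairs $(\mathsf Q_n,\mathsf P)$ and $(\mathsf R_n,\mathsf Q_n)$. It yields
a function $\omega$, independent of $n$, with $\omega(0+)=0$ and
$\mathsf R_n(B)\le\omega(\eta)$ whenever $\mathsf P(B)\le\eta$.

Given $\eta>0$, choose $n$ and $A'\in\sigma(Y,\eps_I)$ with
$\mathsf P(A\triangle A')\le\eta$. Outside an event of
$\mathsf P^{(2)}$-probability $\omega(\eta)+\eta$,
\[
\mathbf 1_A(\eps,Y)=\mathbf 1_A(\eps'',Y)=\mathbf 1_{A'}(\eps'',Y)
=\mathbf 1_{A'}(\eps',Y)=\mathbf 1_A(\eps',Y).
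\]
Thus $2\E[\mathsf P(A\mid Y)(1-\mathsf P(A\mid Y))]\le\omega(\eta)+\eta$. Let
$\eta\to0$.
\end{proof}

We turn to the proof of (b). After averaging over independent simulations, a test
is a function $\varphi(X)\in[0,1]$. It suffices to treat $N_s=1$. Indeed, we can
add the sinusoids one at a time and apply the uniform bound for $N_s=1$ to the
test $\varphi$ shifted by the sinusoids already added.

\medskip
\emph{Step 1: reduction to independent blocks.} Choose $1/\kappa<a<a'<1$. In this
proof, $m=\lceil N^a\rceil$, $b=\lceil N^{a'}\rceil$ and $K=\lfloor N/b\rfloor$.
Let $Y^*=Z^{(m)}+W$. The laws of $(\eps,Y_1,\dots,Y_N)$ and
$(\eps,Y^*_1,\dots,Y^*_N)$ have divergence $N\delta(m)^2/2\to0$. Hence
\begin{equation}\label{tv}
\text{their total variation distance tends to }0 .
\end{equation}
Cut $[1,Kb]$ into $K$ blocks of length $b$. The \emph{margins} of a block are its
first and last $2m$ points. Its \emph{core} $C_i$ is the block without its first
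and last $m$ points. Let $\mathcal G_i$ be generated by the $Y^*_t$ in the core
and the $\eps_t$ in the margins of block $i$, and let $\mathcal G$ be generated
by all the $\mathcal G_i$. The pairs $(\mathcal G_i,W_{C_i})$ are independent,
because they depend on disjoint parts of $(\eps,W)$.

Put $s^i=s\mathbf 1_{C_i}$ and $s^\circ=\sum_is^i$. Since
$|s-s^\circ|^2\le\alpha^2(2mK+b)\to0$, the laws of $Y^*+s$ and $Y^*+s^\circ$ are
within $o(1)$ in total variation. For $t\in[1,N]$ outside the cores, the window
$[t-m,t+m]$ meets the blocks only in their margins. So $(Y_1^*,\dots,Y_N^*)$ is a
function of $\mathcal G$ and of variables independent of all the pairs
$(\mathcal G_i,W_{C_i})$. With \eqref{tv} we get, uniformly in $\varphi$ and
$\theta$,
\begin{equation}\label{red}
\PD(\theta)-\PFA=\E\big[\varphi(Y^*)(\Lambda(\theta)-1)\big]+o(1),
\end{equation}
where
\[
\Lambda(\theta)=\prod_{i=1}^K\Lambda_i(\theta),\qquad
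\Lambda_i(\theta)=\E\big[\ee^{\ip{s^i}W-|s^i|^2/2}\,\big|\,\mathcal G_i\big].
\]

\emph{Step 2: moments of $\Lambda$.} Let $\psi^*_t=\E[W_t\mid\mathcal G]$, which
vanishes outside the cores. Its covariance matrix $\mathcal I$ is block diagonal,
and $0\preceq\mathcal I\preceq\mathrm{Id}$. Put $\eta=\alpha\sqrt b$. Then
$|s^i|\le\eta\to0$ and $K\eta^3\le N\alpha^2\eta\to0$. Expanding the exponential
and using Jensen's inequality,
\[
\Lambda_i-1=\ip{s^i}{\psi^*}+O_{L^4}(\eta^2),\qquad
\E|\Lambda_i-1|^3=O(\eta^3),\qquad\E\Lambda_i=1 .
\]
For $u\in(0,1]$ and $x\ge0$ we have
$x^{1+u}\le1+(1+u)(x-1)+\frac{u(1+u)}2(x-1)^2+C|x-1|^3$. Multiplying over the
blocks gives, uniformly in $\theta$ and $\theta'$ (with signals $s$ and $s'$),
\begin{equation}\label{mom}
\E\,\Lambda(\theta)\Lambda(\theta')\le\ee^{s^\top\mathcal Is'+o(1)},\qquad
\E\,\Lambda(\theta)^{1+u}\le\ee^{\frac{u(1+u)}2s^\top\mathcal Is+o(1)} .
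\end{equation}

\emph{Step 3: the margins add no information.} We claim that
\begin{equation}\label{same}
\frac1N\sum_{t=1}^N\|\psi_t^*-\psi_t\|^2\to0 .
\end{equation}
Fix a filter $h$ and an integer $n\ge k$. For all but $o(N)$ indices $t$, the
window $[t-n,t+n]$ lies in one block and avoids its margins. The other indices
contribute $o(1)$ to \eqref{same}. For such a $t$, write $\psi_t^*=g(Y^*,\eps)$,
where $g$ depends only on $Y_1^*,\dots,Y_N^*$ and on the $\eps_u$ with
$|u-t|>n$. Let $[x]$ be the projection of $x$ on $[-B,B]$, and let
\[
F(y,\eps)=\big([y_t-Z_t]-[g(y,\eps)]\big)^2\le4B^2 .
\]
The projection is $1$-Lipschitz, and $g(Y,\eps)$ is a function of $Y$ and
$(\eps_u)_{|u-t|>n}$. Therefore
\[
\sqrt{\E F(Y^*,\eps)}\le\|W_t-\psi^*_t\|+\delta(m),\qquad
\sqrt{\E F(Y,\eps)}\ge\|W_0-\psi^{[n]}\|-\|W_0-[W_0]\| .
\]
By \eqref{tv} the two expectations differ by $o(1)$. Letting $B\to\infty$ after
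$N\to\infty$ gives $\|W_t-\psi_t^*\|\ge\|W_0-\psi^{[n]}\|-o(1)$, uniformly over
these $t$.

The variable $h_t(Y^*)$ is $\mathcal G$-measurable, and
$\|h_t(Y^*)-h_t(Y)\|\to0$. By Pythagoras' theorem,
\begin{align*}
\|\psi_t^*-h_t(Y^*)\|^2&=\|W_t-h_t(Y^*)\|^2-\|W_t-\psi_t^*\|^2\\
&\le\|W_0-h_0(Y)\|^2-\|W_0-\psi^{[n]}\|^2+o(1)\\
&=e(h)^2+\|\psi^{[n]}-\psi_0\|^2+o(1).
\end{align*}
Also $\|h_t(Y^*)-\psi_t\|\le e(h)+o(1)$. Lemma~\ref{zero} and $\inf_he(h)=0$ now
give \eqref{same}.

By \eqref{parseval} and \eqref{same},
$\int\|\ip s{\psi^*-\psi}\|^2\dd\mu=o(\log N)$. Moreover
\[
\|\ip s\psi\|^2=\frac{N\alpha^2}2\Big(\E|\widehat\psi(f)|^2
-\operatorname{Re}\big(\ee^{-2\ii\phi}\,\E\,\widehat\psi(f)^2\big)\Big).
\]
The first term in parentheses is a Fej\'er mean of $J$, and tends to $J(f)$ a.e.
The second tends to $0$ for $0<f<\frac12$, because $J$ is bounded and the
Dirichlet kernels at $f$ and $-f$ concentrate on disjoint sets. Since
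$s^\top\mathcal Is=\|\ip s{\psi^*}\|^2$, we conclude that
\begin{equation}\label{ident}
\frac{s^\top\mathcal Is}{2\log N}\to\rho J(f)\quad\text{in $\mu$-measure.}
\end{equation}

\emph{Step 4: truncated second moment.} We finish with the method of \cite{IS}.
Fix $0<r<r'<1$, and $u\in(0,1]$ with $(1+u)r<r'$. Put
\[
\Theta_N=\{\theta:s^\top\mathcal Is\le2r\log N\},\qquad
\overline\Lambda=\Lambda\,\mathbf 1\{\Lambda\le N^{r'}\}.
\]
By \eqref{mom}, uniformly on $\Theta_N$,
\[
\E(\Lambda-\overline\Lambda)\le N^{-ur'}\,\E\Lambda^{1+u}
=O\big(N^{u((1+u)r-r')}\big)\to0 .
\]
By \eqref{parseval},
$\int(s^\top\mathcal Is')^2\dd\mu(\theta')=\frac{\alpha^2}2|\mathcal Is|^2
\le N\alpha^4/2$. So the pairs with $s^\top\mathcal Is'>1/\log N$ have measure
$O(N^{-1}\log^4N)$. For these pairs we use
$\E\,\overline\Lambda(\theta)\overline\Lambda(\theta')\le N^{r'}$. For the others,
\eqref{mom} bounds this expectation by $1+o(1)$. Uniformly over measurable
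$B\subset\Theta_N$, the variable $\int_B\overline\Lambda\dd\mu$ thus has mean
$\mu(B)-o(1)$ and second moment at most $\mu(B)^2+o(1)$. Hence
\[
\sup_{B\subset\Theta_N}\E\Big|\int_B(\Lambda-1)\dd\mu\Big|\to0 .
\]
Take for $B$ the part of $\Theta_N$ where $\PD>\PFA$, and then the remaining part.
By \eqref{red}, $\int_{\Theta_N}|\PD-\PFA|\dd\mu\to0$ uniformly over tests. By
\eqref{ident}, $\mu(\{\rho J(f)<r\}\setminus\Theta_N)\to0$. Letting $r\uparrow1$
proves (b). \qed

\section{Examples}\label{s7}

We first consider a deterministic chaotic noise. Let the $\eps_t$ be fair bits
and $Z_t=\cos(2\pi\sum_{j\ge1}2^{-j}\eps_{t+j})$, so that $Z_{t+1}=2Z_t^2-1$.
Condition (A) holds with $\delta(m)\le2\pi2^{-m}$, and $H(Z)\le\log2$. The $Z_t$
are uncorrelated, so $S=\frac12+\sigma^2$. The periodogram needs an amplitude of
at least $\sqrt{2\log N/N}$, however good the instrument is. By
Theorems~\ref{ent} and \ref{main}, the true limit is
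$2\sigma(1+o(1))\sqrt{\log N/N}$. Here $o(1)$ tends to $0$ in measure over the
frequencies as $\sigma\to0$, after $N\to\infty$. This is the limit for photon
noise alone.

In the second example the noise is random. Let
$Z_t=aZ_{t-1}+\eps_t-\E\eps_0$ with $0<a<1$, where the $\eps_t$ are i.i.d., have
finite positive variance and vanish with positive probability. This sum of
decaying pulses is a discrete version of Harvey's model of granulation
\cite{Harvey}. Take $h(y)=\tanh((y_0-ay_{-1}+\E\eps_0)/\sigma)$. The process
$h(Y)$ is $1$-dependent and bounded by $1$, so $S_h\le3$. Also
\[
|A_h|\ge\frac{1-a}\sigma\,\Pr(\eps_0=0)\,\E\tanh'(W_0-aW_{-1}).
\]
By \eqref{CR}, $J\ge c/\sigma^2$ a.e., with $c>0$ independent of $\sigma$. The
critical amplitude is again of order $\sigma\sqrt{\log N/N}$, whereas $S$ stays
bounded away from $0$ as $\sigma\to0$.

The last example shows that $\kappa>1$ in (A) cannot be replaced by any
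$\kappa<1$. It also shows that, without Gaussianity, a summable autocorrelation
is not enough.

\begin{proposition}
Let $N_s=1$ and $\rho>\sigma^2$. There is an uncorrelated noise $Z$, of the form
in (A) but with $\delta(m)^2=O(m^{-1}\log^2m)$, such that $\rho J>1$ a.e.\ and yet
$\int\PD\dd\mu-\PFA\to0$ along $N=2^j$ for every sequence of tests.
\end{proposition}

\begin{proof}
For each $j\ge j_0$ and each time $u$, start an independent Poisson number of
wave packets, with mean $j2^{-j}$. Each packet is a sinusoid lasting $2^{j+1}$
steps, with the amplitude \eqref{scale} for $N=2^j$ and with $(f,\phi)$ drawn
independently from $\mu$. Let $\eps_u$ list the packets started at $u$, and let
$Z$ be the sum of all packets. By \eqref{parseval}, $Z$ is uncorrelated. Level $j$
has variance $(4\rho\log2)j^22^{-j}$, and it is determined by
$\eps_{-m},\dots,\eps_m$ at time $0$ when $2^{j+1}\le m$. This gives the bound on
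$\delta$. For large $j_0$ we have $S<\rho$, so $\rho J>1$ by
Theorem~\ref{ent}(a).

For $N=2^j$, the number of packets of level $j$ that cover $[1,N]$ is Poisson
with mean at least $j$. Adding a signal with $\theta$ drawn from $\mu$ amounts to
increasing this number by one. This changes the law of the data by
$O(j^{-1/2})$ in total variation.
\end{proof}

\section{Conclusion}

For evenly sampled data and a short-memory stellar noise observed in white
Gaussian noise, the asymptotic detection limit at most frequencies is set by the
information spectrum $J$. A denoiser trained on one exact simulation reaches this
limit, and the FA rate remains asymptotically exact when the simulation is
biased. The total loss relative to photon noise, in the sense of
\eqref{sumrule}, is the entropy of the stellar noise. Three questions remain open
for applications: the simulation length needed at a given $N$, the extension to
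uneven sampling, and the size of $JS$ for real convection, whose entropy may be
very large. The last can be approached with existing HD simulations, since by
\eqref{CR} every trained filter gives a lower bound on $J$.

\begin{thebibliography}{99}\small
\bibitem{SMB16} S. Sulis, D. Mary and L. Bigot, ``Using hydrodynamical
simulations of stellar atmospheres for periodogram standardization: application
to exoplanet detection,'' \emph{Proc. IEEE ICASSP}, 2016. arXiv:1601.07375.
\bibitem{SMB17} S. Sulis, D. Mary and L. Bigot, ``A study of periodograms
standardized using training data sets and application to exoplanet detection,''
\emph{IEEE Trans. Signal Process.} 65, 2017. arXiv:1702.02049.
\bibitem{Fisher} R. A. Fisher, ``Tests of significance in harmonic analysis,''
\emph{Proc. R. Soc. Lond. A} 125, 1929.
\bibitem{DM} R. A. Davis and T. Mikosch, ``The maximum of the periodogram of a
non-Gaussian sequence,'' \emph{Ann. Probab.} 27, 1999.
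\bibitem{LL} Z. Lin and W. Liu, ``On maxima of periodograms of stationary
processes,'' \emph{Ann. Statist.} 37, 2009.
\bibitem{Kassam} S. A. Kassam, \emph{Signal Detection in Non-Gaussian Noise},
Springer, 1988.
\bibitem{KS} S. Kay and D. Sengupta, ``Detection in incompletely characterized
colored non-Gaussian noise via parametric modeling,'' \emph{IEEE Trans. Signal
Process.} 41, 1993.
\bibitem{Legin} R. Legin, A. Adam, Y. Hezaveh and L. Perreault-Levasseur,
``Beyond Gaussian noise: a generalized approach to likelihood analysis with
non-Gaussian noise,'' \emph{Astrophys. J. Lett.} 949, 2023.
\bibitem{Zsch} J. Zschetzsche, M. Weimar, O. Lang et al., ``Detection of weak
signals under arbitrary noise distributions,'' arXiv:2603.01737, 2026.
\bibitem{DSM} ``Target detection using denoising score matching,''
arXiv:2612.37353, 2026.
\bibitem{Vincent} P. Vincent, ``A connection between score matching and denoising
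autoencoders,'' \emph{Neural Comput.} 23, 2011.
\bibitem{HL} S. Haykin and X. B. Li, ``Detection of signals in chaos,''
\emph{Proc. IEEE} 83, 1995.
\bibitem{PW} M. Peligrad and W. B. Wu, ``Central limit theorem for Fourier
transforms of stationary processes,'' \emph{Ann. Probab.} 38, 2010.
\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory
of Dynamical Systems}, Cambridge University Press, 1995.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum
mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory} 51, 2005.
\bibitem{CCK17} V. Chernozhukov, D. Chetverikov and K. Kato, ``Central limit
theorems and bootstrap in high dimensions,'' \emph{Ann. Probab.} 45, 2017.
\bibitem{CCK15} V. Chernozhukov, D. Chetverikov and K. Kato, ``Comparison and
anti-concentration bounds for maxima of Gaussian random vectors,'' \emph{Probab.
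Theory Related Fields} 162, 2015.
\bibitem{vH} R. van Handel, ``The stability of conditional Markov processes and
Markov chains in random environments,'' \emph{Ann. Probab.} 37, 2009.
\bibitem{TvH} X. T. Tong and R. van Handel, ``Conditional ergodicity in infinite
dimension,'' \emph{Ann. Probab.} 42, 2014.
\bibitem{BLP} J. Bricmont, J. L. Lebowitz and C.-E. Pfister, ``On the equivalence
of boundary conditions,'' \emph{J. Stat. Phys.} 21, 1979.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric
Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{Harvey} J. Harvey, ``High-resolution helioseismology,'' in \emph{Future
Missions in Solar, Heliospheric and Space Plasma Physics}, ESA SP-235, 1985.
\end{thebibliography}

\end{document}
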